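# How Much Can Adversarial Training Concentrate Its Posterior? PAC-Bayesian Bounds Beyond Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang bound the robust risk of momentum SGD through the log-determinant of its posterior covariance. They assume a quadratic loss, a Gaussian posterior, and a Hessian that commutes with the noise covariance. We remove all three assumptions. Our bound applies to the true law of the last iterate, for every loss and learning rate schedule, provided the stochastic gradients have finite variance and finite conditional Fisher information. It reduces exactly to their stationary and transient bounds in their setting. The main tool is an entropy power inequality for dependent increments that tracks each direction separately. It also yields Hessian-free closed forms, and shows that, without momentum, linear Gaussian dynamics are the worst case at stationarity. For Langevin training with weight decay, it replaces the trace in existing time-uniform PAC-Bayesian bounds by a log-determinant, and determines the worst-case information in the last iterate within a factor of three.

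## 1 Introduction

Adversarial training (Madry et al., 2018) fits a model to worst-case perturbations of its inputs. Its test performance depends strongly on the optimizer: robust test error often rises after the learning rate is reduced, while training error keeps falling (Rice et al., 2020). Xu & Zhang (2026) study this effect by taking the law of the SGD iterate as a PAC-Bayesian posterior. A smaller learning rate concentrates the posterior, and the bound charges $-\sum_i\ln\sigma_i^2$ for the concentration, where $\sigma_i^2$ is the variance of mode $i$.

Their computation needs linear dynamics and a Gaussian law. An adversarial loss is a maximum of functions, however, and its minimizer can sit on a kink where no Hessian exists. Computing a more accurate covariance would not help. Covariance bounds entropy from above, whereas a PAC-Bayesian guarantee needs a bound from below. This leads to the question: *how small can the entropy of the SGD iterate become on an arbitrary loss?*

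**Contributions.** We prove a sharp one-step entropy inequality for increments that depend on the past (Section 3). Iterating it gives our main result, Theorem 4.3, which contains Theorems 4.5 and B.1 (the formal version of Theorem 4.7) of Xu & Zhang.[^1] It covers the non-quadratic landscapes that they leave open. We derive closed forms at stationarity and after learning rate changes that use neither curvature nor commutativity (Section 4). We then show that the stationary formula is accurate to an additive constant per feature on a nonsmooth adversarial problem. With weight decay, our bound implies the gradient-norm bound of Mou et al. (2018) at constant step size, and can be exponentially smaller (Section 5).

[^1]: Numbering refers to the earlier version of their paper. The UAI 2026 version adds a Taylor remainder and a moving reference point. It still uses a Gaussian posterior and linearized dynamics.

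## 2 Related Work

**Robust Generalization.** Robust risk has been bounded through PAC-Bayesian weight perturbations (Xiao et al., 2023) and through stability (Xing et al., 2021). Xu & Zhang (2026), the closest work to ours, use the quadratic theory of SGD fluctuations (Mandt et al., 2017; Liu et al., 2021). Wang & Mao (2024) obtain related bounds for standard risk by approximating the steady state near local minima.

**Noisy SGD Dynamics.** For general losses, the logarithmic information bounds of Pensia et al. (2018) and Dong et al. (2023) add one term per step. Weight decay gives time-uniform bounds that are linear in the squared gradient norm (Mou et al., 2018; see also Dupuis et al., 2025). Theorem 5.2 is both logarithmic and time-uniform. Other time-uniform results use smoothness and dissipativity (Futami & Fujisawa, 2023) or a Gibbs stationary law (Harel et al., 2025). We assume neither. Stability bounds of order $1/n$ use the sensitivity of the update to one example and are not comparable with ours.

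**Entropy Inequalities.** We use Stam's (1959) inequality and the classical projection identity for scores. Johnson (2004) and Madiman et al. (2025) prove entropy power inequalities for dependent summands, with conditions or corrections defined along a heat flow. Ours needs only a variance and a conditional Fisher information per coordinate. A continuous-time precursor is the bound of Bogachev & Röckner (1995) on the Fisher information of an invariant measure by the mean squared drift. Our use of a critical set of coordinates is in the spirit of proofs of Brascamp–Lieb inequalities (Bennett et al., 2008).

## 3 Bounding Robust Generalization via Posterior Entropy

### 3.1 Preliminaries

**Notation.** For a random vector $X\in\mathbb R^m$ and $A\subseteq\{1,\dots,m\}$, let $X_A$ be the corresponding subvector. We write $h(X)$ for differential entropy, with $h(X)=-\infty$ if $X$ has no density. Suppose that, given a $\sigma$-field $\mathcal F$, a vector $W$ has a density $p_{\mathcal F}$ with an integrable weak gradient. If the score $\zeta=\nabla p_{\mathcal F}(W)/p_{\mathcal F}(W)$ is square-integrable, the *conditional Fisher information* is $\mathbf J(W\mid\mathcal F)=\mathbb E[\zeta\zeta^\top]$.

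Let $\mathcal S$ consist of $n$ i.i.d. examples from $\mathcal D$, and let $\ell$ take values in $[0,B]$. The population and empirical means of $\sup_{\|x'-x\|\le\epsilon}\ell(w,x',y)$, assumed measurable, are $\mathcal R_{\rm adv}(w)$ and $\hat{\mathcal R}_{\rm adv}(w)$. Training may use any surrogate loss and any attack.

**Lemma 3.1** (Catoni's bound; Alquier, 2024, Theorem 2.1). *Fix a prior $\mathcal P$ independent of $\mathcal S$, $\beta>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, every distribution $\mathcal Q$ satisfies*
$$\mathbb E_{\mathcal Q}\mathcal R_{\rm adv}\le\mathbb E_{\mathcal Q}\hat{\mathcal R}_{\rm adv}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(1/\alpha)}{\beta}+\frac{\beta B^2}{8n}.$$

### 3.2 Relating the Posterior Entropy to Its Increments

The following notion replaces the standard deviations of a Gaussian posterior.

**Definition 3.2** (Entropic width). *A square-integrable $X\in\mathbb R^m$ has width $s\in[0,\infty)^m$, written $X\succcurlyeq s$, if for every nonempty $A$,*
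$$h(X_A)\ge\sum_{i\in A}\tfrac12\ln(2\pi e\,s_i^2).$$

**Lemma 3.3.** *Let $\mathcal P=\mathcal N(0,\sigma_{\mathcal P}^2\mathbf I)$ and $w\sim\mathcal Q$. If $|\det\mathbf V|=1$ and $\mathbf V^{-1}w\succcurlyeq\sigma$, then*
$$\mathrm{KL}(\mathcal Q\|\mathcal P)\le\mathcal K(\sigma):=\frac12\Big(\frac{\mathbb E\|w\|^2}{\sigma_{\mathcal P}^2}-m+m\ln\sigma_{\mathcal P}^2-\sum_{i=1}^m\ln\sigma_i^2\Big).\tag{1}$$

Indeed, the divergence equals $\mathbb E\|w\|^2/(2\sigma_{\mathcal P}^2)+\frac m2\ln(2\pi\sigma_{\mathcal P}^2)-h(w)$, and $h(w)=h(\mathbf V^{-1}w)$.

To propagate widths, define for $s,c,r\ge0$
$$\Phi_r(s,c)=\max_{0\le q\le(1+r)^{-1/2}}\Big\{qs+c\big(\sqrt{1-q^2}-q\sqrt r\big)\Big\}.\tag{2}$$
The objective is concave in $q$. For $c>0$ and $\delta=c\sqrt r$, maximizing it gives three branches (with $c^2/0=\infty$):
$$\Phi_r(s,c)=\begin{cases}c,&s\le\delta,\\ \sqrt{(s-\delta)^2+c^2},&\delta\le s\le\delta+c^2/\delta,\\ sc/\sqrt{c^2+\delta^2},&s\ge\delta+c^2/\delta.\end{cases}\tag{3}$$
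The next theorem is proven in Appendix A.

**Theorem 3.4** (Entropy Power Inequality for Dependent Increments). *Let $X\succcurlyeq s$ be $\mathcal F$-measurable. Let $W\in\mathbb R^m$ satisfy, for some $\gamma_i>0$ and $r_i\ge0$,*
$$\mathbf J(W\mid\mathcal F)_{ii}\le1/\gamma_i,\qquad \mathrm{Var}(W_i)\le(1+r_i)\gamma_i .$$
*Then for every $k\in\mathbb R^m$,*
$$X+\mathrm{diag}(k)W\succcurlyeq s',\qquad s_i'=\Phi_{r_i}\big(s_i,|k_i|\sqrt{\gamma_i}\big).$$

**Remark 3.5.** No independence between coordinates is assumed. The middle branch cannot be improved. Take $X\sim\mathcal N(0,\mathrm{diag}(s_i^2))$, $k_i=1$ and $W_i=\sqrt{\gamma_i}(Z_i-\sqrt{r_i}X_i/s_i)$, with $Z$ an independent standard Gaussian vector. On that branch, $X+W\sim\mathcal N(0,\mathrm{diag}(s_i'^2))$.

## 4 How Do Learning Dynamics Limit Posterior Concentration?

In this section, laws and moments of the iterates are conditional on $\mathcal S$. SGD with momentum $\mu\in[0,1)$ and learning rates $\eta_t>0$ follows
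$$v_t=\mu v_{t-1}+g_t,\qquad w_t=w_{t-1}-\eta_tv_t,\tag{4}$$
where $g_t$ is the stochastic gradient, including its noise. Let $\mathcal F_t$ be generated by $w_0,v_0,g_1,\dots,g_t$, and let $\mathcal Q_T$ be the law of $w_T$.

**Assumption 4.1** (Finite Variance and Information). *The vectors $w_0,v_0,g_t$ are square-integrable, and $\mathbf J_t=\mathbf J(g_t\mid\mathcal F_{t-1})$ exists for every $t$.*

For example, let $g_t=b_t+\xi_t$, where $b_t$ is any square-integrable drift and $\xi_t\sim\mathcal N(0,\mathbf C)$, $\mathbf C\succ0$, is independent of $(b_t,\mathcal F_{t-1})$. Then $\mathbf J_t\preceq\mathbf C^{-1}$ and $\mathrm{Cov}(g_t)=\mathbf C+\mathrm{Cov}(b_t)$. Non-Gaussian and state-dependent noise are also allowed.

Choose any matrix $\mathbf V$ with $|\det\mathbf V|=1$, and write $x^{(i)}=(\mathbf V^{-1}x)_i$. Choose any real *reference curvatures* $\lambda_{t,i}$, and put $e_{t,i}=g_t^{(i)}-\lambda_{t,i}w_{t-1}^{(i)}$. Let $\gamma_{t,i}>0$ and $r_{t,i}\ge0$ satisfy
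$$(\mathbf V^\top\mathbf J_t\mathbf V)_{ii}\le1/\gamma_{t,i},\qquad\mathrm{Var}(e_{t,i})\le(1+r_{t,i})\gamma_{t,i}.\tag{5}$$
Such numbers always exist under Assumption 4.1. These choices belong to the analysis and place no restriction on the loss.

**Lemma 4.2** (State-Space Reduction). *Fix $T$ and define*
$$\mathbf A_{t,i}=\begin{bmatrix}1-\eta_t\lambda_{t,i}&-\eta_t\mu\\ \lambda_{t,i}&\mu\end{bmatrix},\qquad \pi_{t,i}=[1\ \ 0]\,\mathbf A_{T,i}\cdots\mathbf A_{t+1,i},$$
$$X_{t,i}=\pi_{t,i}\begin{bmatrix}w_t^{(i)}\\ v_t^{(i)}\end{bmatrix},\qquad k_{t,i}=\pi_{t,i}\begin{bmatrix}-\eta_t\\1\end{bmatrix}.$$
*Then $X_T=\mathbf V^{-1}w_T$ and $X_t=X_{t-1}+\mathrm{diag}(k_t)e_t$.*

The lemma and our main theorem are proven in Appendix B.1.

**Theorem 4.3** (Robust Generalization on Arbitrary Losses). *Under Assumption 4.1, take any $\sigma_0$ with $X_0\succcurlyeq\sigma_0$; the choice $\sigma_0=0$ is always valid. Define*
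$$\sigma_{t,i}=\Phi_{r_{t,i}}\big(\sigma_{t-1,i},\,|k_{t,i}|\sqrt{\gamma_{t,i}}\big),\qquad \sigma_i=\sigma_{T,i}.\tag{6}$$
*Then $\mathbf V^{-1}w_T\succcurlyeq\sigma$. Consequently, for fixed $\sigma_{\mathcal P},\beta,\alpha$, with probability at least $1-\alpha$,*
$$\begin{aligned}\mathbb E_{\mathcal Q_T}\mathcal R_{\rm adv}\le{}&\mathbb E_{\mathcal Q_T}\hat{\mathcal R}_{\rm adv}+\frac1{2\beta}\Big(\frac{\mathbb E\|w_T\|^2}{\sigma_{\mathcal P}^2}-m+m\ln\sigma_{\mathcal P}^2-\sum_{i=1}^m\ln\sigma_i^2\Big)\\&+\frac{\beta B^2}{8n}-\frac{\ln\alpha}\beta.\end{aligned}\tag{7}$$
*This holds simultaneously for all $T$ and all the choices above, which may depend on $\mathcal S$.*

**Remark 4.4.** In the setting of Xu & Zhang, $g_t=\mathbf H^*(w_{t-1}-w^*)+\xi_t$ with independent noise. Their Gaussian posterior forces $\xi_t$ to be Gaussian, by Cramér's decomposition theorem. Let $\mathbf V$ be a common orthonormal eigenbasis of $\mathbf H^*$ and $\mathbf C$, with eigenvalues $\lambda_i$ and $\gamma_i$, and take $\lambda_{t,i}=\lambda_i$. Then (5) holds with $r_{t,i}=0$, and $\Phi_0(s,c)=\sqrt{s^2+c^2}$. From a stationary start, $X_0$ has independent Gaussian coordinates, so we can take $\sigma_{0,i}^2=\mathrm{Var}(X_{0,i})$. This gives
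$$\sigma_i^2=\mathrm{Var}(X_{0,i})+\gamma_i\sum_tk_{t,i}^2=\mathrm{Var}(w_T^{(i)}).$$
Now substitute $\mathbb E\|w_T\|^2=\|w^*\|^2+\sum_i\sigma_i^2$ and their empirical term $\hat{\mathcal R}_{\rm adv}(w^*)+\frac12\sum_i\lambda_i\sigma_i^2$. Equation (7) becomes their Theorem 4.5 for a constant learning rate, and their Theorem B.1 after one decay.

### 4.1 Stationary Regime

Setting the reference curvatures to zero removes the Hessian from the analysis. Closed forms then follow from uniform moment bounds.

**Assumption 4.5** (Uniform Moments). *Assumption 4.1 holds, and there are $\mathbf C,\mathbf G\succ0$ with $\mathbf J_t\preceq\mathbf C^{-1}$ and $\mathrm{Cov}(g_t)\preceq\mathbf C+\mathbf G$ for all $t$.*

The two matrices need not commute. Let $\hat r_i$ be the eigenvalues of $\mathbf C^{-1}\mathbf G$, let $\gamma=(\det\mathbf C)^{1/m}$, and set
$$r_i=\min\{\hat r_i,1\},\qquad q_i=\frac{1-r_i}{1+r_i},\qquad \tau_i=\frac{\sqrt{\gamma r_i}}{(1-q_i)(1-\mu q_i)}.$$
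The next two theorems, and the formulas in Remark 4.7, are proven in Appendix B.2.

**Theorem 4.6** (Robust Generalization at Stationarity). *Under Assumption 4.5, suppose $\eta_t=\eta$ and the law of $w_t$ does not depend on $t$. Then (1) and (7) hold with $\sigma_i=\eta\tau_i$.*

**Remark 4.7.** For $\mu=0$ and $\mathbf G\preceq\mathbf C$, the underlying entropy bound is
$$h(w)\ge\frac m2\ln(2\pi e\,\eta^2)+\ln\det(\mathbf C+\mathbf G)-\frac12\ln\det(4\mathbf G).\tag{8}$$
For every such pair $(\mathbf C,\mathbf G)$, a linear drift with Gaussian noise attains equality. So does every commuting quadratic basin with Gaussian noise and $0\prec\eta\mathbf H^*\preceq\mathbf I$. Thus no loss, however irregular, concentrates the posterior more than such a basin with the same gradient and noise covariances.

With momentum, consider a commuting basin with stationary covariance $\boldsymbol\Sigma$ and $\mathbf G=\mathbf H^*\boldsymbol\Sigma\mathbf H^*\preceq\mathbf C$. The exact cost of ignoring its Hessian is
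$$\ln\det\boldsymbol\Sigma-\sum_i\ln\sigma_i^2=2\sum_i\ln\Big(1+\frac{4\mu^2r_i}{(1-\mu^2)(1+r_i)^2}\Big).\tag{9}$$
This tends to zero with $\eta$. Using the Hessian as reference removes it entirely, as in Remark 4.4.

### 4.2 Non-Stationary Regime

**Theorem 4.8** (Robust Generalization under Any Schedule). *Under Assumption 4.5, for every initialization and schedule, (1) and (7) hold at time $T$ with*
$$\sigma_i=\tau_i(1-q_i)\sum_{t=1}^T\eta_t\,q_i^{T-t}\big(1-(\mu q_i)^t\big),\tag{10}$$
*where $0^0=1$. If the run has an infinite past at rate $\eta_1$, followed by $k$ steps at rate $\eta_2$, they hold with*
$$\sigma_i=\tau_i\big(\eta_1q_i^k+\eta_2(1-q_i^k)\big).\tag{11}$$

**Remark 4.9.** Equation (11) has a propagated and an injected part, like the approximation in Theorem 4.7 of Xu & Zhang, but it gives a rigorous bound for every loss. After a decay, the term $-\ln\sigma_i$ grows by at most $\ln(1/q_i)$ per step and by at most $\ln(\eta_1/\eta_2)$ in total.

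For non-Gaussian noise, Assumption 4.5 counts the gap between covariance and inverse Fisher information as part of $\mathbf G$. This charge can be avoided for a broad class, including independent logistic or finite-variance Student coordinates. The proof is in Appendix B.3.

**Proposition 4.10** (Non-Gaussian Noise). *Under Assumption 4.1, let $g_t=b_t+\xi_t$, with $\xi_t$ square-integrable and independent of $(b_t,\mathcal F_{t-1})$. Suppose $\xi_t$ has density $e^{-\psi}$, where $\psi\in C^2$ and $\nabla^2\psi\preceq\mathbf C^{-1}$. Suppose also that $\mathrm{Cov}(b_t)\preceq\mathbf G$, where $0\prec\mathbf G\preceq\mathbf C$. Define $\gamma,r_i$ as above and $\tilde q_i=1/(1+2r_i)$. Then (1) and (7) hold with*
$$\sigma_i=\frac{\tilde q_i\sqrt{\gamma r_i}}{1-\mu\tilde q_i}\sum_{t=1}^T\eta_t\,\tilde q_i^{\,T-t}\big(1-(\mu\tilde q_i)^t\big).$$

## 5 Applications

We now compare the bound with the true entropy on a nonsmooth adversarial loss (Section 5.1), and with existing guarantees for general losses (Section 5.2). Both comparisons use $\mu=0$. Proofs are in Appendix C.

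### 5.1 Linear Adversarial Training

Under an $\ell_\infty$ attack, the surrogate $-y\langle w,x\rangle$ has empirical adversarial loss $\epsilon\|w\|_1-\langle w,\bar z\rangle$, where $\bar z$ is the sample mean of $yx$. With isotropic Gaussian noise, the coordinates decouple. A feature with $z=\bar z_i$ follows
$$w_t=w_{t-1}-\eta\big(\epsilon\,\mathrm{sign}(w_{t-1})-z+\xi_t\big),\qquad\xi_t\sim\mathcal N(0,\gamma).$$
If $|z|<\epsilon$, the minimizer is the kink at zero, and the quadratic theory does not apply.

**Proposition 5.1.** *Let $G=\epsilon^2-z^2\in(0,\gamma]$. The chain has a stationary law with finite variance, for which Theorem 4.6 gives $\sigma=\eta(\gamma+G)/(2\sqrt G)$. Moreover,*
$$0\le h(w)-\tfrac12\ln(2\pi e\sigma^2)\le\tfrac12\ln\frac{2e\,\epsilon^2}{\pi G}.$$

At $z=0$ the gap is below $0.28$ nats for every learning rate. The entropy scales as $\ln\eta$, whereas a quadratic basin gives $\frac12\ln\eta$ for small $\eta$. A decay therefore removes twice as much entropy from such a feature as a quadratic model predicts.

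### 5.2 Langevin Training with Weight Decay

Let $0<\eta\omega<1$ and consider
$$w_t=(1-\eta\omega)w_{t-1}-\eta(b_t+\xi_t),\qquad\xi_t\sim\mathcal N(0,\gamma\mathbf I).\tag{12}$$
The square-integrable vector $b_t$ may depend arbitrarily on the data, the past, the mini-batch and the attack. The noise $\xi_t$ is independent of all of these. Initialize $w_0\sim\mathcal P$ independently of $\mathcal S$, with $\sigma_{\mathcal P}^2=\eta\gamma/(\omega(2-\eta\omega))$. Expectations here include $\mathcal S$ unless conditioning is shown.

**Theorem 5.2** (Time-Uniform Log-Determinant Bound).

*(a) Theorem 4.3, with $\mathbf V=\mathbf I$ and zero reference curvatures, gives widths satisfying*
$$\mathrm{KL}(\mathcal Q_T\|\mathcal P)\le\mathcal K(\sigma)\le\frac{2-\eta\omega}{2\gamma}\sum_{t=1}^T(1-\eta\omega)^{T-t}\,\mathbb E\big[\|b_t\|^2\mid\mathcal S\big].$$

*(b) Suppose $\mathbb E[b_tb_t^\top]\preceq\mathbf G$ for all $t$, and define*
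$$\Gamma=\ln\det\Big(\mathbf I+\frac{\mathbf G}{\gamma\eta\omega}\Big)-\frac12\ln\det\Big(\mathbf I+\frac{\mathbf G}\gamma\Big).$$
*Then for every $T$, the mutual information and the robust generalization gap satisfy*
$$I(\mathcal S;w_T)\le3\Gamma,\qquad\big|\mathbb E[\mathcal R_{\rm adv}(w_T)-\hat{\mathcal R}_{\rm adv}(w_T)]\big|\le B\sqrt{\frac{3\Gamma}{2n}}.$$

*(c) For every $\mathbf G\succeq0$ and every atomless $\mathcal D$, there are drifts with $\mathbb E[b_tb_t^\top]=\mathbf G$ for all $t$ and $I(\mathcal S;w_T)\to\Gamma$.*

**Remark 5.3.** For (12), the complexity term of Mou et al. (2018) has order $\gamma^{-1}\sum_te^{-\eta\omega(T-t)/2}\,\mathbb E[\|b_t\|^2\mid\mathcal S]$, which part (a) implies. Under the hypothesis of (b), it yields order $\mathrm{Tr}(\mathbf G)/(\gamma\eta\omega)$. If $\mathbf G/(\gamma\eta\omega)$ has $k$ nonzero eigenvalues, all equal to $L$, this is $kL$, while $3\Gamma\le3k\ln(1+L)$. The bound of Dong et al. (2023) yields $\frac T2\ln\det(\mathbf I+\mathbf G/\gamma)$, which grows with $T$. By part (c), no time-uniform information bound under the same hypothesis can be smaller than $\Gamma$.

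## 6 Conclusion

The log-determinant bound for momentum SGD does not need a quadratic loss, a Gaussian posterior or commutativity. It holds in general once standard deviations are replaced by entropic widths, which obey an explicit scalar recursion.

Some limitations remain. Our sharpness statements concern entropy and information; we do not prove a matching lower bound on robust risk. Assumption 4.1 excludes purely discrete mini-batch noise, as does the Gaussian model it extends. Finally, we do not know whether the momentum correction (9) can be removed without a reference curvature.

## A Proof of the Main Result in Section 3

Stam's inequality states that a real random variable with finite variance and finite Fisher information $J$ has entropy at least $\frac12\ln(2\pi e/J)$. Apply it to the one-dimensional conditional densities of a square-integrable vector $Y$, and then use Jensen's inequality. This gives
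$$h(Y_i\mid Y_{-i},\mathcal F)\ge\tfrac12\ln\big(2\pi e/\mathbf J(Y\mid\mathcal F)_{ii}\big),\tag{13}$$
where $Y_{-i}$ denotes the other coordinates and $\mathcal F$ may be trivial.

**Proof of Theorem 3.4.**

*Step 1: Reductions.* Entropy is upper semicontinuous under $L^2$ convergence, because divergence from a fixed Gaussian is lower semicontinuous. Since (2) is continuous in $c$, it suffices to treat $k_i\ne0$ for all $i$. Absorb $\mathrm{diag}(k)$ into $W$ and set $Y=X+W$.

Let $\zeta$ be the conditional score of $W$. Integration by parts gives $\mathbb E\zeta_i=0$ and $\mathbb E[W_i\zeta_i]=-1$, so $\mathrm{Var}(W_i)\,\mathbb E\zeta_i^2\ge1$. As a function of $(s,c,\delta)$, the expression (3) is continuous, nondecreasing in $c$ and nonincreasing in $\delta$. It therefore suffices to prove the claim with the exact parameters
$$c_i^2=1/\mathbb E\zeta_i^2,\qquad\delta_i^2=\mathrm{Var}(W_i)-c_i^2,$$
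and with $s_i'$ given by (3).

*Step 2: Marginals.* The chain rule and (13) give, for every $A$,
$$h(W_A\mid\mathcal F)\ge\sum_{i\in A}h(W_i\mid W_{-i},\mathcal F)\ge\sum_{i\in A}\tfrac12\ln(2\pi ec_i^2).\tag{14}$$
Since $h(Y_A)\ge h(W_A\mid\mathcal F)$, each $h(Y_A)$ is finite. For smooth compactly supported $\varphi$ and $i\in A$, conditional integration by parts gives $\mathbb E\,\partial_i\varphi(Y_A)=-\mathbb E[\varphi(Y_A)\zeta_i]$. Thus $Y_A$ has score $\rho_i=\mathbb E[\zeta_i\mid Y_A]$, and $J_i:=\mathbb E\rho_i^2\le c_i^{-2}$.

*Step 3: A minimal counterexample.* Suppose the claim fails. Choose an inclusion-minimal nonempty $A$ such that
$$h(Y_A)<\sum_{i\in A}\tfrac12\ln(2\pi es_i'^2).\tag{15}$$
By minimality, $h(Y_i\mid Y_{A\setminus\{i\}})<\frac12\ln(2\pi es_i'^2)$ for every $i\in A$. Applying (13) to $Y_A$ gives
$$1/s_i'^2<J_i\le1/c_i^2\qquad(i\in A).\tag{16}$$
In particular $s_i'>c_i$. Hence $s_i>\delta_i\ge0$, the first branch of (3) is excluded, and $h(X_A)$ is finite.

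*Step 4: Regression on the score.* Fix $i\in A$ and suppress the index. The variable $N=-\rho/\sqrt J$ is a function of $Y_A$ with mean zero and variance one. We show that some $\kappa\ge0$ satisfies
$$\mathrm{Var}(W-\kappa N)\le(cs/s')^2.\tag{17}$$
On the third branch of (3), take $\kappa=0$; both sides equal $c^2+\delta^2$.

On the middle branch, put $Z=-c^2\zeta$, $U=W-Z$ and $j=c\sqrt J\le1$. Then
$$\mathrm{Var}Z=c^2,\qquad\mathrm{Cov}(U,Z)=0,\qquad\mathrm{Var}U=\delta^2,\qquad\mathrm{Cov}(Z,N)=cj.$$
The variable $N-jZ/c$ has variance $1-j^2$. By Cauchy–Schwarz,
$$\mathrm{Cov}(W,N)=cj+\mathrm{Cov}(U,N-jZ/c)\ge cj-\delta\sqrt{1-j^2}.$$
The right side increases with $j$, and $j>j_0:=c/s'$ by (16). Since $\sqrt{1-j_0^2}=(s-\delta)/s'$,
$$\mathrm{Cov}(W,N)\ge\kappa:=cj_0-\delta\sqrt{1-j_0^2}=\frac{c^2-\delta(s-\delta)}{s'}\ge0.$$
Therefore
$$\mathrm{Var}(W-\kappa N)\le c^2+\delta^2-\kappa^2=\Big(c\sqrt{1-j_0^2}+\delta j_0\Big)^2=(cs/s')^2,$$
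which is (17).

*Step 5: Contradiction.* The map $(X_A,W_A)\mapsto(Y_A,W_A)$ preserves volume. Each $N_i$ is a function of $Y_A$, so
$$h(X_A)+h(W_A\mid X_A)=h(Y_A)+h(W_A\mid Y_A)\le h(Y_A)+\sum_{i\in A}h(W_i-\kappa_iN_i).\tag{18}$$
On the left, use $h(W_A\mid X_A)\ge h(W_A\mid\mathcal F)$ and (14). On the right, use (17) and the fact that Gaussians maximize entropy at a given variance. We obtain
$$h(Y_A)\ge h(X_A)+\sum_{i\in A}\ln(s_i'/s_i)\ge\sum_{i\in A}\tfrac12\ln(2\pi es_i'^2).$$
This contradicts (15). $\square$

## B Proofs of the Main Results in Section 4

### B.1 Proofs of Lemma 4.2 and Theorem 4.3

Let $u_t=(w_t^{(i)},v_t^{(i)})^\top$. Substituting $g_t^{(i)}=\lambda_{t,i}w_{t-1}^{(i)}+e_{t,i}$ in (4) gives
$$u_t=\mathbf A_{t,i}u_{t-1}+(-\eta_t,1)^\top e_{t,i}.$$
Multiply by $\pi_{t,i}$, and use $\pi_{t,i}\mathbf A_{t,i}=\pi_{t-1,i}$ and $\pi_{T,i}=[1\ \ 0]$. This proves the lemma.

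The vector $X_{t-1}$ is $\mathcal F_{t-1}$-measurable, and $e_t$ is an $\mathcal F_{t-1}$-measurable translate of $\mathbf V^{-1}g_t$. Hence $\mathbf J(e_t\mid\mathcal F_{t-1})=\mathbf V^\top\mathbf J_t\mathbf V$. By (5), Theorem 3.4 and induction, $X_t\succcurlyeq(\sigma_{t,i})_i$ for every $t\le T$. Lemmas 3.3 and 3.1 give (7). The statement is simultaneous because the event in Lemma 3.1 covers all posteriors. $\square$

### B.2 Proofs of Theorems 4.6 and 4.8 and Remark 4.7

*General schedule.* Let $\mathbf O$ be an orthogonal matrix that diagonalizes $\mathbf C^{-1/2}\mathbf G\mathbf C^{-1/2}$, and set $\mathbf V=\gamma^{-1/2}\mathbf C^{1/2}\mathbf O$. Then
$$|\det\mathbf V|=1,\qquad\mathbf V^\top\mathbf C^{-1}\mathbf V=\mathbf I/\gamma,\qquad\mathbf V^{-1}(\mathbf C+\mathbf G)\mathbf V^{-\top}=\gamma\,\mathrm{diag}(1+\hat r_i).$$
With $\lambda_{t,i}=0$, condition (5) holds with parameters $(\gamma,\hat r_i)$, and $|k_{t,i}|=\sum_{l=t}^T\eta_l\mu^{l-t}$.

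The value $q_i$ is admissible in (2), and $\sqrt{1-q_i^2}-q_i\sqrt{\hat r_i}=\sqrt{r_i}$ whether or not $\hat r_i\le1$. Thus
$$\sigma_{t,i}\ge q_i\sigma_{t-1,i}+|k_{t,i}|\sqrt{\gamma r_i}.$$
Starting from zero and exchanging sums,
$$\sigma_{T,i}\ge\sqrt{\gamma r_i}\sum_{t=1}^Tq_i^{T-t}\sum_{l=t}^T\eta_l\mu^{l-t}=\sqrt{\gamma r_i}\sum_{l=1}^T\eta_lq_i^{T-l}\frac{1-(\mu q_i)^l}{1-\mu q_i}.\tag{19}$$
This is (10).

*Limits.* For a fixed law, Definition 3.2 is preserved under limits of $s$. Letting $T\to\infty$ at constant $\eta$ proves Theorem 4.6. Starting (19) at a time that tends to $-\infty$ proves (11).

*Remark 4.7.* For $\mu=0$ we have $\sigma_i^2=\eta^2\gamma(1+r_i)^2/(4r_i)$, and multiplying over $i$ gives (8). Take noise $\mathcal N(0,\mathbf C)$ and drift $b^{(i)}=(1-q_i)w^{(i)}/\eta$. The coordinates are independent Gaussian autoregressions with stationary variance $\eta^2\gamma/(1-q_i^2)=\sigma_i^2$ and drift variance $\gamma r_i$. So equality holds. A commuting basin has this form after centering, with $q_i=1-\eta\lambda_i$.

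For $\mu>0$, let $\nu=(1+\mu)/(1-\mu)$ and $a_i=\eta\lambda_i/(1+\mu)$. The stationary variances of a commuting basin are $\Sigma_i=\eta^2\gamma_i/((1-\mu^2)a_i(2-a_i))$ (Xu & Zhang, Lemma 4.3). Hence $r_i=\lambda_i^2\Sigma_i/\gamma_i=\nu a_i/(2-a_i)$, and
$$\sqrt{\Sigma_i}=\frac{\eta\sqrt{\gamma_i}\,(1+r_i/\nu)}{2(1-\mu)\sqrt{r_i}},\qquad\eta\tau_i=\frac{\eta\sqrt\gamma\,(1+r_i)^2}{2(1-\mu)\sqrt{r_i}\,(1+\nu r_i)}.$$
Equation (9) follows from $\prod_i\gamma_i=\gamma^m$ and $\nu+\nu^{-1}-2=4\mu^2/(1-\mu^2)$. $\square$

### B.3 Proof of Proposition 4.10

Use the coordinates of Appendix B.2. One step has the form $Y=X+W$ with $W=U+\xi$, where $\xi$ is independent of $(X,U)$. Put $c=|k_{t,i}|\sqrt\gamma>0$, which does not depend on $i$. Then $\mathrm{Var}(U_i)\le c^2r_i$, and the rescaled noise has a density $e^{-\psi}$ with $\nabla^2\psi\preceq\mathbf I/c^2$. We claim that
$$X\succcurlyeq s\quad\Longrightarrow\quad Y\succcurlyeq s',\qquad s_i'=\frac{s_i+c\sqrt{r_i}}{1+2r_i}.$$
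Summing this recursion as in (19) proves the proposition.

Integration by parts with a cutoff gives $\mathbb E(\partial_i\psi(\xi))^2\le c^{-2}$. Steps 2 and 3 of Appendix A therefore give (16) for a minimal counterexample $A$. For $i\in A$ we get $j_i:=c/s_i'<1$, and so $s_i>0$.

Write $e^{-\psi_A}$ for the density of $\xi_A$. Integrals of log-convex functions are log-convex, so $\|x\|^2/(2c^2)-\psi_A(x)$ is convex. For almost every $x$ and all $\Delta$, it follows that
$$\psi_A(x+\Delta)\le\psi_A(x)+\langle\nabla\psi_A(x),\Delta\rangle+\|\Delta\|^2/(2c^2).$$
Take $\Delta_i=U_i-\mathbb EU_i-\kappa_iN_i$, with $N_i$ as in Appendix A and $\kappa_i=c(j_i-\sqrt{r_i})_+$. The variable $\partial_i\psi_A(\xi_A)$ is centered and independent of $U$. Its conditional mean given $Y_A$ is $\sqrt{J_i}N_i$, and $\sqrt{J_i}>j_i/c$.

The vector $\xi_A+\Delta$ differs from $W_A$ by a function of $Y_A$. Since entropy is at most cross-entropy,
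$$\begin{aligned}h(W_A\mid Y_A)\le\mathbb E\psi_A(\xi_A+\Delta)&\le h(\xi_A)+\sum_{i\in A}\Big(\frac{(c\sqrt{r_i}+\kappa_i)^2}{2c^2}-\frac{\kappa_ij_i}c\Big)\\&=h(\xi_A)+\sum_{i\in A}\ln F_i(j_i),\end{aligned}$$
where $F_i(j)=\exp\big(\frac12r_i-\frac12(j-\sqrt{r_i})_+^2\big)$.

The function $F_i$ is concave on $(-\infty,1+\sqrt{r_i}]$, which contains both $j_i$ and $2\sqrt{r_i}$. Its tangent at $2\sqrt{r_i}$ gives
$$F_i(j_i)\le1+2r_i-\sqrt{r_i}\,j_i=s_i/s_i'.$$
Combine this with $h(W_A\mid X_A)\ge h(\xi_A)$ and the equality in (18). We get $h(Y_A)\ge h(X_A)+\sum_{i\in A}\ln(s_i'/s_i)$, which contradicts (15). $\square$

## C Proofs of the Results in Section 5

### C.1 Proof of Proposition 5.1

For small $\theta>0$, the function $e^{\theta|w|}$ contracts in conditional expectation outside a compact set. The Gaussian transition density is bounded below on compact sets. The Foster–Lyapunov criterion thus gives a stationary law with an exponential moment.

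Let $b=\epsilon\,\mathrm{sign}(w)-z$. Stationarity of the mean gives $\mathbb Eb=0$, and hence $\mathrm{Var}(b)=\epsilon^2-z^2=G$. The lower bound is now (8).

Let $f(w)=wb=\epsilon|w|-zw$. Stationarity of the second moment gives $u:=\mathbb Ef=\eta(\gamma+G)/2=\sigma\sqrt G$. Also $\int e^{-f/u}\,dw=2\epsilon u/G$. Bounding entropy by cross-entropy with the density proportional to $e^{-f/u}$ gives
$$h(w)\le1+\ln(2\epsilon\sigma/\sqrt G).$$
Subtracting $\frac12\ln(2\pi e\sigma^2)$ yields the upper bound. $\square$

### C.2 A Logarithmic Form of the Recursion

**Lemma C.1.** *Let $s,c>0$, $r\ge0$, $q\in(0,1)$ and $\bar s=c/\sqrt{1-q^2}$. Then*
$$\ln\frac{\Phi_r(s,c)}{\bar s}\ge q\ln\frac s{\bar s}+\frac q2\big(1-q-(1+q)r\big).$$

**Proof.** By homogeneity take $\bar s=1$. With $u=1-q$ and $\delta=c\sqrt r$, the claim reads
$$2\ln\Phi_r(s,c)-2q\ln s+q\delta^2/u-qu\ge0.$$
The left side decreases in $s$ on the first branch of (3) and increases on the third. It therefore suffices to show, for $x=s-\delta\ge0$, that
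$$\ln(x^2+1-q^2)-2q\ln(x+\delta)+q\delta^2/u-qu\ge0.$$
For fixed $x$, this expression is convex in $\delta$ and is minimized where $\delta(x+\delta)=u$. At that point, put $z=(x+\delta)^{-2}\in(0,1/u]$. Then $\delta^2=u^2z$ and $x^2+1-q^2=D(z)/z$, where $D(z)=1+u^2z(z-1)>0$. The expression becomes
$$f(z)=\ln D(z)-u\ln z+qu(z-1),$$
with derivative
$$f'(z)=u(z-1)\Big(\frac1z+\frac{u(2-u^2z)}{D(z)}\Big).$$
The last factor is positive on $(0,1/u]$, so $f(z)\ge f(1)=0$. $\square$

### C.3 Proof of Theorem 5.2

Put $d=\eta\omega$, $a=1-d$, $c=\sqrt{1-a^2}$ and $x_t=w_t/\sigma_{\mathcal P}$. Each coordinate satisfies
$$x_t=ax_{t-1}+\tilde b_t+cZ_t,\qquad\tilde b_t=-c\,b_t/\sqrt\gamma,$$
where $Z_t$ is standard Gaussian. We suppress the coordinate index. Let $p_t=\mathbb E[b_t^2\mid\mathcal S]/\gamma$ and $M_t=\mathbb E[x_t^2\mid\mathcal S]$. Let $U_t=\tilde b_t-d\,x_{t-1}$ and $r_t=\mathbb E[U_t^2\mid\mathcal S]/c^2$. The identity $(x+U)^2=ax^2+((U+d\,x)^2-aU^2)/d$ gives
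$$M_t=aM_{t-1}+(1+a)(p_t-ar_t)+1-a^2,\qquad M_0=1.\tag{20}$$

**Part (a).** With zero reference curvature, (6) gives the normalized widths $s_0=1$ and $s_t=\Phi_{r_t}(s_{t-1},c)$. The coordinate contributes $K_t=(M_t-1)/2-\ln s_t$ to $\mathcal K$. Lemma C.1 with $q=a$ gives
$$-\ln s_t\le-a\ln s_{t-1}-\tfrac12a(1-a)+\tfrac12a(1+a)r_t.$$
Adding (20), the terms in $r_t$ cancel:
$$K_t\le aK_{t-1}+\tfrac12(1+a)p_t,\qquad K_0=0.\tag{21}$$
Unroll this recursion and sum over coordinates.

**Part (b).** Rotate so that $\mathbf G$ is diagonal. For a coordinate with diagonal entry $\gamma p$, we have $\mathbb Ep_t\le p$. Set
$$y=\ln(1+p/d)-\tfrac12\ln(1+p).$$
These numbers sum to $\Gamma$, and
$$e^{2y}=1+\frac{(1+a)p}d+\frac{a^2p^2}{d^2(1+p)}.\tag{22}$$
Call the coordinate *small* if $y\le\frac12$, and *large* otherwise.

Write the step as $x_{t-1}+(U_t+cZ_t)$ on small coordinates and as $ax_{t-1}+(\tilde b_t+cZ_t)$ on large ones. Multiplying a coordinate by $a$ multiplies its width by $a$. Theorem 3.4, applied to all coordinates together and conditionally on $\mathcal S$, therefore gives widths $s_0=1$ and
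$$s_t=\Phi_{r_t}(s_{t-1},c)\ \ \text{(small)},\qquad s_t=\Phi_{p_t}(as_{t-1},c)\ \ \text{(large)}.$$
Let $\mathcal P'$ be the centered product Gaussian with variance $\bar M=1$ on small coordinates and $\bar M=(1+a)(1+p/d)$ on large ones. Mutual information is at most the expected divergence of the conditional law from $\mathcal P'$. Hence
$$I(\mathcal S;w_T)\le\sum_{\text{coordinates}}\mathbb E\Big[\tfrac12\big(M_T/\bar M-1+\ln\bar M\big)-\ln s_T\Big].$$
We bound each summand by $3y$.

*Small coordinates.* By (21) and (22), the summand is at most
$$\frac{(1+a)p}{2d}\le\frac{e^{2y}-1}2\le(e-1)y.$$

*Large coordinates.* Equation (20) and $r_t\ge0$ give $\mathbb EM_T\le\bar M$ by induction. Let $q=a/(1+p)$, $\bar s=c/\sqrt{1-q^2}\le1$ and $L_t=\mathbb E\ln(\bar s/s_t)$. Then $L_0\le0$, and Lemma C.1 gives
$$L_t\le qL_{t-1}+q\ln(1/a)+\tfrac12q(1+q)p-\tfrac12q(1-q).$$
Here $q\ln(1/a)\le d/(1+p)$ and $\frac12q(1+q)p\le p/(1+p)$. These two bounds sum to $1-q$, so $L_T\le1-q/2$ by induction. Direct substitution gives $\bar M/\bar s^2=(1+q)e^{2y}$. The summand is thus at most
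$$y+\tfrac12\ln(1+q)+1-\tfrac q2\le y+1\le3y.$$

This proves $I(\mathcal S;w_T)\le3\Gamma$. For a loss in $[0,B]$, Theorem 1 of Xu & Raginsky (2017) bounds the absolute expected gap by $B\sqrt{I(\mathcal S;w_T)/(2n)}$, which completes (b).

**Part (c).** The drift below spends part of its second moment on encoding the data and the rest on cancelling past noise. This resembles linear feedback coding (Schalkwijk & Kailath, 1966).

Since $\mathcal D$ is atomless, some function of $\mathcal S$ is a standard Gaussian vector. In each eigendirection of $\mathbf G$, let $\theta$ be the corresponding coordinate of this vector. Define $p$, $y$, $q$ and $\bar s$ as above, and put $\delta=qp\bar s$. Then $\delta^2\le c^2p$, because $q^2(1+p)\le1$. Let $\bar x_t$ and $s_t$ now denote the conditional mean and standard deviation of $x_t$ given $\mathcal S$. Choose
$$\tilde b_t=\theta\sqrt{c^2p-\delta^2}-\delta\,\frac{x_{t-1}-\bar x_{t-1}}{s_{t-1}}.$$
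The coordinates are independent and centered, and $\mathbb E\tilde b_t^2=c^2p$. Thus $\mathbb E[b_tb_t^\top]=\mathbf G$. Conditionally on $\mathcal S$, the iterate is Gaussian, with
$$\bar x_t=a\bar x_{t-1}+\theta\sqrt{c^2p-\delta^2},\qquad s_t=\sqrt{(as_{t-1}-\delta)^2+c^2}.$$
The second recursion is an $a$-contraction. Its fixed point is $\bar s$, since $a\bar s-\delta=q\bar s$. The information carried by the coordinate therefore converges to
$$\frac12\ln\Big(1+\frac{c^2p-\delta^2}{d^2\bar s^2}\Big)=\frac12\ln\Big(1+\frac{p\,(1-q^2(1+p))}{d^2}\Big)=\frac12\ln\frac{(d+p)^2}{d^2(1+p)}=y.$$
Summing over the independent coordinates gives $I(\mathcal S;w_T)\to\Gamma$. $\square$
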